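\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\sumT}{\sum_{t=1}^T}

\title{A Short Proof of the Best-of-Both-Worlds Guarantee\\
for Stability--Penalty--Bias Matching by Comparing Areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability--penalty--bias matching, due to Tsuchiya and Ito, tunes Follow-the-Regularized-Leader so that its regret is $O(T^{2/3})$ against an adversary and $O(\log T)$ on stochastic losses, with a refined bound in between. The rule takes one line. However, its analysis passes through auxiliary learning rates, two self-normalized sums, a dyadic decomposition of each, and the inequalities of H\"older and Jensen. We replace these steps by one observation: the cost of a round is the area of a rectangle, and the rectangles of different rounds are disjoint. Those lying under a capped hyperbola have logarithmic total area, and all other rounds are cheap. This gives a single inequality from which the bounds in all regimes follow. The proof is self-contained and keeps the original algorithm, assumptions and refined logarithms. It also recovers the underlying deterministic bound for both versions of the rule.
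\end{abstract}

\section{Introduction}

In online learning, a learner picks one of $k$ actions in each of $T$ rounds and is compared with the best fixed action. When information must be bought by playing bad actions, the best possible worst-case regret is typically of order $T^{2/3}$. Globally observable partial monitoring~\cite{LS20} and weakly observable graph bandits~\cite{ACDK15} are the standard examples. A \emph{best-of-both-worlds} (BOBW) algorithm~\cite{BS12} attains the worst-case rate and also has logarithmic regret on stochastic losses, without being told which case it faces.

A common algorithm for these problems is Follow-the-Regularized-Leader (FTRL) with inverse learning rate $\beta_t$, mixed with exploration at rate $\gamma_t$. Its regret is controlled by
\begin{equation}\label{eq:intro}
\underbrace{\sumT \frac{z_t}{\beta_t\gamma_t}}_{\text{stability}}
+\underbrace{\sumT(\beta_t-\beta_{t-1})h_t}_{\text{penalty}}
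+\underbrace{\sumT\gamma_t}_{\text{bias}},
\end{equation}
where $z_t$ measures the variance of the loss estimate and $h_t$ is the entropy of the current iterate. Tsuchiya and Ito~\cite{TI24} equalize the three contributions in every round, a rule they call \emph{stability--penalty--bias matching} (SPB-matching). Their main theorem is a BOBW guarantee for this rule.

\begin{theorem}[informal version of Theorem~\ref{thm:main}; {\cite[Theorem 7]{TI24}}]
Under regularity conditions, FTRL with SPB-matching has regret $O(T^{2/3})$ on all losses. With gap $\Dmin$ and corruption level $C$, its regret is, up to terms independent of $T$, at most of order
$\Dmin^{-2}\log(T\Dmin^3)+\bigl(C^2\Dmin^{-2}\log(T\Dmin/C)\bigr)^{1/3}$.
\end{theorem}

The difficulty in proving this is that $h_t$ may rise and fall over many scales. Following Ito, Tsuchiya and Honda~\cite{ITH24}, the existing proof solves the recursion for $\beta_t$ approximately, sorts the rounds by the dyadic scale of $h_t$, and recombines the scales. This is done twice, because the update has two terms with different exponents.

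\paragraph{Contributions}
We give a proof that neither solves the recursion nor separates scales or exponents. A matching rule says that the cost $f_t(\beta_t)$ of round $t$, a decreasing function of $\beta_t$, is the increment of $\beta$ times the height $h_t$. The cost is therefore the area of a rectangle, and these rectangles stand side by side.

\begin{lemma}[informal version of Lemma~\ref{lem:area}]
For every decreasing function $B$, the total cost of a matching rule is at most
$\int_0^{h_{\max}}B(y)\,dy+\sum_t f_t(B(h_t))$.
\end{lemma}

We apply this once, with $B$ the hyperbola $M/y$ capped near $y=0$. The integral gives the logarithm. In the stochastic and corrupted regimes, $\sum_t f_t(M/h_t)$ is a small multiple of the regret plus $C$, and it moves to the left-hand side. Table~\ref{tab} lists the steps that are removed. Appendices~\ref{app:lemmas} and~\ref{app:main} are the entire proof of the main theorem, and they invoke no earlier result.

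For constant heights, the lemma reduces to the upper bound in the isotuning theorem of Orseau and Hutter~\cite{OH21}. What we add is a threshold that depends on the height, together with the area argument that pays for it. Further credits are in Appendix~\ref{app:related}.

\begin{table}[t]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}. Both start from the standard FTRL inequality.}\label{tab}
\smallskip
\begin{tabular}{p{0.19\textwidth}p{0.44\textwidth}p{0.27\textwidth}}
\toprule
Step & Tsuchiya and Ito~\cite{TI24} & This paper\\
\midrule
Delay in the update & Two auxiliary sequences, each split into rounds of slow and fast growth & One telescoping sum\\[3pt]
$\sum_t\sqrt{z_t/\beta_t}$ & Self-normalized sum, dyadic classes, integral comparison, H\"older & One comparison of areas\\[3pt]
$\sum_t u_t/\beta_t$ & Second self-normalized sum, and the dyadic bound of \cite[Lemma 3]{ITH24} & No separate step\\[3pt]
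Self-bounding & Jensen, then a cubic and a quadratic maximization & A linear inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Notation}
Fix $k\ge2$. We write $[k]=\{1,\dots,k\}$, $\mathcal P_k$ for the probability simplex, and $e_a$ for its vertices. The Bregman divergence of $\psi$ is $D_\psi(p,q)=\psi(p)-\psi(q)-\langle\nabla\psi(q),p-q\rangle$. For $\alpha\in(0,1)$, the Tsallis entropy is $H_\alpha(p)=\frac1\alpha\sum_i(p_i^\alpha-p_i)$. On $\mathcal P_k$ it is strictly concave, zero at the vertices, positive elsewhere, and largest at the uniform distribution. The symbol $\lesssim$ hides a numerical factor, which in Theorem~\ref{thm:main} may also depend on the constant $c$ in its assumptions.

\paragraph{Online learning framework}
In round $t$, the environment fixes a loss vector $\ell_t$ with $\|\ell_t\|_\infty\le1$. The learner draws $A_t\sim p_t\in\mathcal P_k$ and receives some feedback. The regret is
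$\Reg_T=\E[\sumT(\ell_{tA_t}-\ell_{ta^*})]$,
where $a^*$ minimizes the expected total loss. Conditional expectation given the observations before round $t$ is written $\E_t$.

\paragraph{Regimes}
The \emph{adversarial regime} places no further restriction on the losses. For $\Delta\in[0,1]^k$ and $C\ge0$, a \emph{$(\Delta,C,T)$ self-bounding constraint}~\cite{ZS21} is the inequality
\begin{equation}\label{eq:sb}
\Reg_T\ge\E\Bigl[\sumT\Delta_{A_t}\Bigr]-C .
\end{equation}
In this regime we assume, as in~\cite{TI24}, that $\Dmin=\min_{a\ne a^*}\Delta_a>0$. Stochastic losses satisfy \eqref{eq:sb} with $C=0$.

\section{SPB-matching: Bounding the total cost by an area}\label{sec:area}

This section is deterministic.

\subsection{Objective function and update rules}

Let $0\le z_t\le z_{\max}$ and $0\le u_t\le u_{\max}$ for $t\in[T]$. For $b>0$, put
\begin{equation}\label{eq:f}
f_t(b)=2\sqrt{\frac{z_t}{b}}+\frac{u_t}{b},
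\qquad
\bar f(b)=2\sqrt{\frac{z_{\max}}{b}}+\frac{u_{\max}}{b}.
\end{equation}
With $\gamma_t=\sqrt{z_t/\beta_t}+u_t/\beta_t$ and $\beta_0=0$, the quantity \eqref{eq:intro} is at most
\[
F=\sumT\bigl(f_t(\beta_t)+(\beta_t-\beta_{t-1})h_t\bigr).
\]
Given estimates $\hat h_t>0$ of $h_t$, SPB-matching chooses positive numbers $\beta_1,\beta_2,\dots$ by one of
\[
\text{(Rule 1)}\quad(\beta_t-\beta_{t-1})\,\hat h_t=f_t(\beta_t),
\qquad
\text{(Rule 2)}\quad(\beta_{t+1}-\beta_t)\,\hat h_{t+1}=f_t(\beta_t).
\]
In Rule 2, $\beta_1$ is a free parameter.

\subsection{Comparison with a decreasing curve}

Both rules lead to numbers $0\le b_0\le b_1\le\dots\le b_T$ with $b_1>0$, and heights $w_t\in(0,W]$, such that
\begin{equation}\label{eq:match}
f_t(b_t)\le(b_t-b_{t-1})\,w_t\qquad\text{for all }t\in[T].
\end{equation}
For Rule 1, take $b_t=\beta_t$ and $w_t=\hat h_t$. For Rule 2, shift the index.

\begin{lemma}\label{lem:shift}
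Under Rule 2, condition \eqref{eq:match} holds with $b_t=\beta_{t+1}$ and $w_t=\hat h_{t+1}$, and
$\sumT f_t(\beta_t)\le\bar f(\beta_1)+\sumT f_t(b_t)$.
\end{lemma}

The next lemma is the core of the proof. It uses only that each $f_t$ is non-negative and non-increasing.

\begin{lemma}\label{lem:area}
Assume \eqref{eq:match}. For every non-increasing $B\colon(0,W]\to(0,\infty)$,
\[
\sumT f_t(b_t)\le\int_0^W B(y)\,dy+\sumT f_t\bigl(B(w_t)\bigr).
\]
\end{lemma}

Taking $B$ to be a capped hyperbola gives the following bound. It is stated in terms of the worst-case rate for $n$ rounds,
\begin{equation}\label{eq:V}
V(n)=(z_{\max}W)^{1/3}n^{2/3}+\sqrt{u_{\max}Wn}.
\end{equation}

\begin{lemma}\label{lem:hyp}
Assume \eqref{eq:match}. For all real $n\in(0,T]$ and $M>0$,
\[
\sumT f_t(b_t)\le4V(n)+2M\log\frac Tn+\sumT f_t\Bigl(\frac M{w_t}\Bigr).
\]
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lemmas}. They also imply the deterministic theorem on which the original proof rests. We do not need it for Theorem~\ref{thm:main}, but it has independent uses, so we derive it in Appendix~\ref{app:F}.

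\begin{theorem}[{\cite[Theorem 6]{TI24}}]\label{thm:F}
Suppose that $0<h_t\le\hat h_t$ for all $t$. Under Rule 1, let $w_t=\hat h_t$ and $\kappa_0=0$. Under Rule 2, let $w_t=\hat h_{t+1}$ and $\kappa_0=\bar f(\beta_1)+\beta_1h_1$. Let $W=\max_{t\in[T]}w_t$. Then, for every $\varepsilon\ge1/T$,
\begin{align*}
F\lesssim{}&\min\Biggl\{\Bigl(\sumT\sqrt{z_tw_t\log(\varepsilon T)}\Bigr)^{2/3}
+\Bigl(\frac{\sqrt{z_{\max}W}}{\varepsilon}\Bigr)^{2/3},\
\Bigl(\sumT\sqrt{z_tW}\Bigr)^{2/3}\Biggr\}\\
&+\min\Biggl\{\Bigl(\sumT u_tw_t\log(\varepsilon T)\Bigr)^{1/2}
+\Bigl(\frac{u_{\max}W}{\varepsilon}\Bigr)^{1/2},\
\Bigl(\sumT u_tW\Bigr)^{1/2}\Biggr\}+\kappa_0 .
\end{align*}
\end{theorem}

\section{Best-of-both-worlds guarantee for SPB-matching}\label{sec:bobw}

We recall Algorithm 1 of~\cite{TI24}. Its parameters are $\alpha\in(0,1)$, $\beta_1>0$, $\bar\beta\ge0$ and $p_0\in\mathcal P_k$. In round $t$ it does the following.
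\begin{enumerate}
\item It finds the minimizer $q_t$ over $\mathcal P_k$ of
\[
\Phi_t(p)=\sum_{s<t}\langle\hat\ell_s,p\rangle-\beta_tH_\alpha(p)-\bar\beta H_{1-\alpha}(p),
\]
sets $h_t=H_\alpha(q_t)$, and computes problem-specific numbers $z_t,u_t\ge0$.
\item It plays $p_t=(1-\gamma_t)q_t+\gamma_tp_0$, where $\gamma_t=\sqrt{z_t/\beta_t}+u_t/\beta_t$, and forms a loss estimate $\hat\ell_t$ from the feedback.
\item It sets $\beta_{t+1}=\beta_t+f_t(\beta_t)/h_t$. This is Rule 2 with $\hat h_{t+1}=h_t$.
\end{enumerate}
As in~\cite{TI24}, $\beta_1$ is taken large enough that $\gamma_t\le1/2$, and $z_{\max},u_{\max}$ are now deterministic bounds on $z_t,u_t$. Since $x^\alpha$ has infinite slope at $0$, all coordinates of $q_t$ are positive. Since $q_1$ is uniform, $0<h_t\le h_1$. We define $V$ by \eqref{eq:V} with $W=h_1$, and put
\[
\kappa=\sqrt{z_{\max}/\beta_1}+u_{\max}/\beta_1+\beta_1h_1+\bar\beta\bar h,
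\qquad\bar h=H_{1-\alpha}(q_1).
\]

\begin{theorem}[{\cite[Theorem 7]{TI24}}]\label{thm:main}
Let $S_t=\langle\hat\ell_t,q_t-q_{t+1}\rangle-\beta_tD_{-H_\alpha}(q_{t+1},q_t)$. Suppose that, for a constant $c\ge1$ and all $t\in[T]$,
\begin{gather*}
\textup{(i)}\ \ \Reg_T\le\E\Bigl[\sumT\langle\hat\ell_t,q_t-e_{a^*}\rangle+2\sumT\gamma_t\Bigr],\\
\textup{(ii)}\ \ \E_t[S_t]\le c\sqrt{z_t/\beta_t},
\qquad\quad
\textup{(iii)}\ \ h_{t+1}\le c\,h_t .
\end{gather*}
Then, in the adversarial regime,
\begin{equation}\label{eq:adv}
\Reg_T\lesssim(z_{\max}h_1)^{1/3}T^{2/3}+\sqrt{u_{\max}h_1T}+\kappa .
\end{equation}
Suppose in addition that \eqref{eq:sb} holds and that, for some $\rho_1,\rho_2>0$ and all $t\in[T]$,
\begin{equation}\label{eq:rho}
\sqrt{z_th_t}\le\sqrt{\rho_1}\,(1-q_{ta^*}),\qquad u_th_t\le\rho_2\,(1-q_{ta^*}).
\end{equation}
Let $\rho=\max\{\rho_1,\rho_2\}$ and $\tau=1/\Dmin^3+C/\Dmin$. If $T\ge\tau$, then
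\begin{equation}\label{eq:sto}
\Reg_T\lesssim\frac{\rho}{\Dmin^2}\log(T\Dmin^3)
+\Bigl(\frac{C^2\rho}{\Dmin^2}\log\frac{T\Dmin}{C}\Bigr)^{1/3}+\kappa',
\end{equation}
where $\kappa'=\kappa+\bigl((z_{\max}h_1)^{1/3}+\sqrt{u_{\max}h_1}\bigr)\tau^{2/3}$ and the middle term is $0$ when $C=0$. If $T<\tau$, then $\Reg_T\lesssim V(\tau)+\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It shows a little more than \eqref{eq:sto}: for \emph{every} $n\in(0,T]$,
\begin{equation}\label{eq:gen}
\Reg_T\lesssim R\log\frac Tn+\Bigl(C^2R\log\frac Tn\Bigr)^{1/3}+V(n)+\kappa,
\qquad R=\frac{\rho_1}{\Dmin^2}+\frac{\rho_2}{\Dmin}.
\end{equation}
That $\rho_1$ and $\rho_2$ can be kept apart was anticipated in~\cite[Appendix G]{TI24}.

Two points concern the comparison with the printed statement. First, the right-hand side of (ii) appears there as $z_t/(\beta_t\gamma_t')$ with $\gamma'_t=\sqrt{z_t/\beta_t}$, which is the same quantity. Second, the clause for $T<\tau$ is printed without $\kappa$. There $\kappa$ has to be read as absorbed in the $O(\cdot)$. The original proof covers this case only through \eqref{eq:adv}, and Appendix~\ref{app:kappa} shows that the term cannot be dropped.

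The applications to partial monitoring and graph bandits in~\cite{TI24} consist of checking (i)--(iii) and \eqref{eq:rho}. Those checks are separate from the theorem, and we do not repeat them.

\section{Conclusion and future work}

The BOBW guarantee for SPB-matching follows from the standard FTRL inequality and one comparison of areas. The logarithm in the regret is the area under a hyperbola, and its refined argument is set by where the hyperbola is capped. Lemma~\ref{lem:area} does not depend on the form of $f_t$. It may therefore be useful for matching rules whose stability term is not a power of the learning rate.

\appendix

\section{Additional related work}\label{app:related}

\paragraph{Balancing rules}
Tuning by equating two parts of a regret bound appears in the work of Bartlett, Hazan and Rakhlin~\cite{BHR07} and in AdaHedge~\cite{REGK14}. Orseau and Hutter~\cite[Section 3.1]{OH21} isolate the principle. They show that if $X_0=0$ and $X_t=X_{t-1}+g_t(X_t)$, with $g_t$ continuous, non-negative and non-increasing, then $X_T\le x+\sum_tg_t(x)$ for all $x>0$. Their proof splits the rounds according to whether $X_t$ has reached $x$, and one of their examples is a $T^{2/3}$ bound. This is the closest precedent for Lemma~\ref{lem:area}. A constant threshold suffices for \eqref{eq:adv}, but it does not produce the products $z_th_t$ and $u_th_t$ on which \eqref{eq:sto} depends.

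\paragraph{Best-of-both-worlds algorithms}
Matching with varying heights, and its dyadic analysis, come from~\cite{ITH24}, whose rule is the case $z_t\equiv0$ in our notation. Later work carries such rules to contextual bandits with paid observations~\cite{BBR25} and to Follow-the-Perturbed-Leader~\cite{LHIK26,LY26}. We are not aware of an earlier simplification of the proof of Theorem~\ref{thm:main}. The reduction of Dann, Wei and Zimmert~\cite{DWZ23} attains similar rates with a different algorithm and with $\log T$ in place of the refined logarithms. Refinements of that kind originate with Masoudian and Seldin~\cite{MS21}.

\paragraph{Standard ingredients}
Three steps below are known, and we prove them only to be self-contained. Inequality \eqref{eq:ftrl} is the usual FTRL bound~\cite[Exercise 28.12]{LS20}. The telescoping in Lemma~\ref{lem:shift} is a familiar device for delayed adaptive step sizes; see, for example,~\cite{LO19}. Using \eqref{eq:sb} with a free weight $\lambda$ is the self-bounding technique of~\cite{ZS21}, which is also used in~\cite{TI24}.

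\section{Proofs for the area bound (Section~\ref{sec:area})}

\subsection{Proofs of Lemmas~\ref{lem:shift}, \ref{lem:area} and~\ref{lem:hyp}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Since $\beta_{t+1}\ge\beta_t$, we have $f_t(\beta_{t+1})\le f_t(\beta_t)=(\beta_{t+1}-\beta_t)\hat h_{t+1}$, which is \eqref{eq:match}. Since $\bar f-f_t$ is non-increasing,
$f_t(\beta_t)-f_t(\beta_{t+1})\le\bar f(\beta_t)-\bar f(\beta_{t+1})$.
The right-hand sides sum to at most $\bar f(\beta_1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
A round with $b_t\ge B(w_t)$ has $f_t(b_t)\le f_t(B(w_t))$. To every other round, attach the rectangle $(b_{t-1},b_t]\times(0,w_t]$, whose area is at least $f_t(b_t)$ by \eqref{eq:match}. These rectangles are disjoint, and each of their points $(x,y)$ satisfies $0<x\le b_t<B(w_t)\le B(y)$. Their total area is therefore at most $\int_0^WB(y)\,dy$.
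\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hyp}]
Write $V=V(n)$. We may assume $V>0$, since otherwise every $f_t$ is zero. Apply Lemma~\ref{lem:area} with
\[
B(y)=\min\{V/\delta,\ M/y\},\qquad\delta=W(n/T)^2\le W .
\]
Splitting the integral at $\delta$ gives $\int_0^WB\le V+2M\log(T/n)$. Also $f_t(B(w_t))\le\bar f(V/\delta)+f_t(M/w_t)$. Finally, $z_{\max}Wn^2\le V^3$ and $u_{\max}Wn\le V^2$ by \eqref{eq:V}, so
\[
T\bar f(V/\delta)=2\sqrt{\frac{z_{\max}Wn^2}{V}}+\frac nT\cdot\frac{u_{\max}Wn}{V}\le3V.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:F}}\label{app:F}

\begin{proof}
Since $h_t\le\hat h_t$, Rule 1 gives $F\le2\sum_tf_t(\beta_t)$, and Rule 2 gives $F\le\beta_1h_1+2\sum_tf_t(\beta_t)$. With Lemma~\ref{lem:shift}, in both cases $F\le2\kappa_0+2\sum_tf_t(b_t)$ for a sequence $(b_t)$ satisfying \eqref{eq:match}.

For this same sequence, \eqref{eq:match} stays true if either summand of $f_t$ is deleted. We may therefore apply the lemmas to each summand alone, with $u_{\max}=0$ or $z_{\max}=0$ respectively. Put $L=\log(\varepsilon T)$. Lemma~\ref{lem:hyp} with $n=1/\varepsilon$ and Lemma~\ref{lem:area} with $B\equiv M/W$ give, for all $M>0$,
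\begin{align*}
\sum_t\sqrt{\frac{z_t}{b_t}}&\lesssim\min\Biggl\{\Bigl(\frac{\sqrt{z_{\max}W}}{\varepsilon}\Bigr)^{2/3}+ML+\frac{\sum_t\sqrt{z_tw_t}}{\sqrt M},\ \ M+\frac{\sum_t\sqrt{z_tW}}{\sqrt M}\Biggr\},\\
\sum_t\frac{u_t}{b_t}&\lesssim\min\Biggl\{\Bigl(\frac{u_{\max}W}{\varepsilon}\Bigr)^{1/2}+ML+\frac{\sum_tu_tw_t}{M},\ \ M+\frac{\sum_tu_tW}{M}\Biggr\}.
\end{align*}
Optimize $M$ separately in each of the four expressions, using
$\inf_{M>0}(xM+y/\sqrt M)\le2(\sqrt x\,y)^{2/3}$ and $\inf_{M>0}(xM+y/M)=2\sqrt{xy}$ for $x,y\ge0$.
\end{proof}

\section{Proof of the best-of-both-worlds guarantee (Theorem~\ref{thm:main}, Section~\ref{sec:bobw})}\label{app:main}

\begin{proof}
\emph{One inequality for all regimes.}
First-order optimality of $q_t$ and concavity of $H_{1-\alpha}$ give $\Phi_t(q_{t+1})\ge\Phi_t(q_t)+\beta_tD_{-H_\alpha}(q_{t+1},q_t)$. Hence
\begin{align*}
\Phi_{t+1}(q_{t+1})
&=\Phi_t(q_{t+1})+\langle\hat\ell_t,q_{t+1}\rangle-(\beta_{t+1}-\beta_t)h_{t+1}\\
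&\ge\Phi_t(q_t)+\langle\hat\ell_t,q_t\rangle-S_t-(\beta_{t+1}-\beta_t)h_{t+1}.
\end{align*}
We have $\Phi_1(q_1)=-\beta_1h_1-\bar\beta\bar h$ and $\Phi_{T+1}(q_{T+1})\le\Phi_{T+1}(e_{a^*})=\sum_t\langle\hat\ell_t,e_{a^*}\rangle$. Summing over $t$ thus yields
\begin{equation}\label{eq:ftrl}
\sumT\langle\hat\ell_t,q_t-e_{a^*}\rangle\le\sumT\bigl(S_t+(\beta_{t+1}-\beta_t)h_{t+1}\bigr)+\beta_1h_1+\bar\beta\bar h .
\end{equation}
By (ii), (iii) and the update, each of $\E_t[S_t]$, $(\beta_{t+1}-\beta_t)h_{t+1}$ and $\gamma_t$ is at most $cf_t(\beta_t)$. So (i) gives $\Reg_T\le K\,\E\sum_tf_t(\beta_t)+\beta_1h_1+\bar\beta\bar h$ with $K=4c$. Now apply Lemmas~\ref{lem:shift} and~\ref{lem:hyp} on each sample path, with $w_t=h_t$ and $W=h_1$. Since $\bar f(\beta_1)+\beta_1h_1+\bar\beta\bar h\le2\kappa$, we obtain, for all $n\in(0,T]$ and $M>0$,
\begin{equation}\label{eq:master}
\frac{\Reg_T}{K}\le4V(n)+2\kappa+2M\log\frac Tn
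+\E\sumT\Bigl(2\sqrt{\frac{z_th_t}{M}}+\frac{u_th_t}{M}\Bigr).
\end{equation}

\emph{Adversarial regime.}
Take $n=T$ and let $M\to\infty$. This proves \eqref{eq:adv}, which is also the case $n=T$ of \eqref{eq:gen}. The claim for $T<\tau$ follows because $V$ is non-decreasing.

\emph{Self-bounding regime.}
Let $n<T$ and $L=\log(T/n)>0$, and let $R$ be as in \eqref{eq:gen}. For $\lambda\in(0,1/2]$, take $M=(6K/\lambda)^2R$. We have $\rho_1\le R\Dmin^2$, $\rho_2\le R\Dmin$ and $\lambda/(6K)\le1$. By \eqref{eq:rho}, the $t$-th summand in \eqref{eq:master} is therefore at most
\[
\Bigl(2\sqrt{\frac{\rho_1}M}+\frac{\rho_2}M\Bigr)(1-q_{ta^*})
\le\frac{\lambda}{2K}\,\Dmin(1-q_{ta^*})
\le\frac\lambda K\,\langle\Delta,p_t\rangle ,
\]
where the last step uses $p_t\ge q_t/2$. By \eqref{eq:sb}, $\E\sum_t\langle\Delta,p_t\rangle\le\Reg_T+C$. Thus \eqref{eq:master} becomes
\[
(1-\lambda)\Reg_T\le K\bigl(4V(n)+2\kappa\bigr)+72K^3\,\frac{RL}{\lambda^2}+\lambda C .
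\]
Choose $\lambda=\frac12\bigl(RL/(RL+C)\bigr)^{1/3}$. Then $1-\lambda\ge1/2$, $\lambda C\le(C^2RL)^{1/3}$, and
\[
\frac{RL}{\lambda^2}=4(RL)^{1/3}(RL+C)^{2/3}\le4RL+4(C^2RL)^{1/3}.
\]
This proves \eqref{eq:gen}.

Finally, if $T\ge\tau$, take $n=\tau$ in \eqref{eq:gen}. By definition, $T/\tau\le\min\{T\Dmin^3,\,T\Dmin/C\}$. Since $\Dmin\le1$, we have $R\le2\rho/\Dmin^2$ and $\tau\ge1$, and the latter gives $V(\tau)+\kappa\le\kappa'$. This proves \eqref{eq:sto}.
\end{proof}

\section{Necessity of the initialization term for short horizons}\label{app:kappa}

This appendix is not part of the proof. It shows that, for $T<\tau$, the hypotheses of Theorem~\ref{thm:main} do not imply $\Reg_T\lesssim V(\tau)$ with a constant independent of $\beta_1$.

Take $k=2$, $\alpha=1/2$, $\bar\beta=1$, uniform $p_0$, $\hat\ell_t=\ell_t=(0,1)$, $z_t=1$, $u_t=0$ and $\beta_1\ge4$. Condition (i) holds because $p_{t2}\le q_{t2}+\gamma_t$. The Hessian of $-H_{1/2}$ is at least $\frac12I$. Hence, with $d=q_{t2}-q_{t+1,2}$, we have $S_t\le d-\beta_td^2/2\le1/(2\beta_t)$, which gives (ii). Constraint \eqref{eq:sb} holds with $\Delta=(0,1)$ and $C=T$, so that $\tau=T+1>T$.

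Fix $T$ and let $\beta_1\to\infty$. Then $q_t\to(1/2,1/2)$ and $h_t\to h_1=2(\sqrt2-1)<1$ for all $t\le T+1$. For large $\beta_1$, condition (iii) therefore holds with $c=2$, and \eqref{eq:rho} holds with $\rho_1=\rho_2=9$. But $\Reg_T\to T/2$, whereas $V(\tau)\le(T+1)^{2/3}$. As $T$ is arbitrary, the term $\kappa$ cannot be omitted.

\end{document}
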